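\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\title{From Jacobians to Forecasts: A Short Proof of Subspace Identifiability for Multi-Modal Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Representation learning for multi-modal time series seeks to separate the latent variables shared by all modalities from those specific to one. Cai et al.\ (2024) state that both blocks are identifiable even when the shared block drives the specific ones. We give a three-step proof that never differentiates a mixing function and needs no conditional independence among components. The idea is that past states with the same estimated specific value give the same forecast, while the linear independence assumption makes the forecast determine the specific value locally. The statement itself needs a correction. If linear independence is required only at some past values, as printed, the claim about the specific block is false, and we give a counterexample. We prove the shared claim as printed. We prove the specific claim when linear independence holds at a dense set of past values, a condition that is necessary for scalar blocks. The printed assumption suffices for analytic models, and also whenever two terms dropped in the original argument vanish.
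\end{abstract}

\section{Introduction}

Time series are often recorded by several sensors at once. Each sensor sees a nonlinear mixture of latent variables common to all modalities and latent variables of its own. A learned representation can be trusted to separate the two kinds only if the distribution of the data determines the separation.

Several results give guarantees of this type. For example, Lyu et al.\ \cite{lyu}, von K\"ugelgen et al.\ \cite{vk} and Kong et al.\ \cite{kong} recover the shared block from paired views. For time series, Yao et al.\ \cite{yao} and Lachapelle et al.\ \cite{lach} recover latent variables from their transition densities. Cai et al.\ \cite{cai} combine pairing with temporal information. Their main result, Theorem~1, asserts that the shared and specific blocks are both identifiable when the former influences the latter instantaneously. Appendix~\ref{app:related} discusses related works and the ideas we take from them.

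Although the conclusion is simple, the argument in \cite{cai} is a long computation. It solves two linear systems in the Jacobians of the mixing functions, differentiates a log-likelihood identity twice, and solves a third system. It also drops two mixed derivatives that are nonzero already for linear Gaussian dynamics. The gap matters. If the dynamics cannot tell apart the past specific values in some region, an estimated model can mix the shared block into the specific block on that region without changing the data.

To avoid this computation, we compare conditional distributions directly. First, pairing identifies the shared block, by a known argument. Second, in both models the forecast of the next specific value, given the next shared value, ignores the past shared value. Third, if we move the past shared value and hold the estimated specific value fixed, the true specific value keeps the same forecast, and linear independence forbids it to move. The complete proof is Appendix~\ref{app:main}, and it uses no earlier identifiability result. Sections~\ref{sec:cor} and~\ref{sec:rel} explain what remains true under the printed hypothesis and what does not.

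\section{Problem Setup}

\subsection{Data Generation Process}

There are $M\ge2$ modalities. We write $c_t\in\cC$ for the modality-shared variables and $s_t^m\in\cS_m$ for those specific to modality $m$. These are $\mathbf z_t^c$ and $\mathbf z_t^{s_m}$ in \cite{cai}. The spaces $\cC\subseteq\R^{n_c}$ and $\cS_m\subseteq\R^{d_m}$ are open and connected, with $n_c,d_m\ge1$. The observations are
\begin{equation}\label{eq:mix}
x_t^m=g_m(c_t,s_t^m),
\end{equation}
where $g_m:\cC\times\cS_m\to\cX_m$ is a continuous bijection onto a subset of a Euclidean space. The state $z_t=(c_t,s_t^1,\dots,s_t^M)$ is a Markov chain with
\begin{equation}\label{eq:dyn}
p(z_t\mid z_{t-1})=q(c_t\mid c_{t-1})\prod_{m=1}^M k_m(s_t^m\mid s_{t-1}^m,c_t).
\end{equation}
Thus the parents of $s_t^m$ lie in $s_{t-1}^m$ and $c_t$, as specified in \cite[Section 3.2]{cai}. We call the distribution $K_m(s,c')$ with density $k_m(\cdot\mid s,c')$ the \emph{forecast} from the past value $s$.

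\subsection{Problem Definition}

An \emph{estimated model} $(\hat g_m,\hat q,\hat k_m)$ is a second model of the form (\ref{eq:mix})--(\ref{eq:dyn}) on the same spaces, with forecasts $\hat K_m$. It encodes $x_t^m$ as
\[
(\hat c_t^{\,m},\hat s_t^m)=h_m(c_t,s_t^m),\qquad h_m=\hat g_m^{-1}\circ g_m .
\]
We use two matching conditions.
\begin{itemize}[leftmargin=*]
\item M1 \underline{(Pairing):} The two models give $(x_t^1,\dots,x_t^M)$ the same law.
\item M2 \underline{(Transitions):} For each $m$, they give $(x_{t-1}^m,x_t^m)$ the same law.
\end{itemize}
The statement in \cite{cai} names M1, and its proof also invokes M2, in the form of a matched $p(x_t^m\mid x_{t-1}^m)$. Both hold if the models give the observed series the same law. The problem is to show that $h_m$ does not mix the two blocks.

\section{Theoretical Analysis}

We first recall the notions and hypotheses of \cite{cai}. We then state the main result (Theorem~\ref{thm}), apply it under the printed hypothesis (Corollary~\ref{cor}), and show why that hypothesis is insufficient alone (Proposition~\ref{prop}).

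\subsection{Subspace Identifiability and Linear Independence}

The shared block is \emph{subspace identifiable} if, for every matching estimated model, there is a homeomorphism $\alpha$ with $\hat c_t^{\,m}=\alpha(c_t)$ for all $m$. The specific block $s_t^m$ is subspace identifiable if likewise $\hat s_t^m=\beta_m(s_t^m)$ for a homeomorphism $\beta_m$. Together these say that
\[
h_m(c,s)=(\alpha(c),\beta_m(s)).
\]
When $h_m$ is a diffeomorphism, this is the block-diagonal Jacobian asserted in \cite{cai}.

Define the $d_m\times d_m$ matrix $V_m$ and the open set $G_m\subseteq\cS_m$ by
\[
V_m(y,s,c')=\Big(\frac{\partial^2\log k_m(y\mid s,c')}{\partial y_j\,\partial s_l}\Big)_{j,l},
\qquad
G_m=\{s: V_m(y,s,c')\text{ is nonsingular for some }y,c'\}.
\]
Besides the regularity assumptions A1 and A3, whose labels we keep below, Cai et al.\ assume the following.
\begin{itemize}[leftmargin=*]
\item A2 \underline{(Conditional Independence):} The densities $q(\cdot\mid c)$ and $k_m(\cdot\mid s,c')$ factor over components.
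\item A4 \underline{(Linear Independence):} For every present value $y$, there are $n_c+1$ past values $s$ at which the rows of $V_m(y,s,c')$ are linearly independent.
\end{itemize}
Under A2, these rows are exactly their vectors $\boldsymbol v_{t,j}$. They leave $c'$ unquantified. Our positive results under A4 need only one pair $(s,c')$ for each $y$, and our counterexample satisfies A4 for every $c'$.

\subsection{Subspace Identifiability of the Shared and Specific Blocks}

\begin{theorem}\label{thm}
\textbf{(Subspace Identification from Pairing and Forecasts)} Let the true and estimated models follow (\ref{eq:mix})--(\ref{eq:dyn}), and assume:
\begin{itemize}[leftmargin=*]
\item A1 \underline{(Smooth and Positive Density):} In both models, $z_t$ has a positive density, and the transition densities in (\ref{eq:dyn}) are smooth and positive.
\item A3 \underline{(Invertible Mixing):} Each $h_m$ is a homeomorphism.
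\end{itemize}
Then the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Under M1, the shared block $c_t$ is subspace identifiable.
\item Under M1 and M2, the specific part of $h_m(c,s)$ does not depend on $c$ whenever $s$ lies in the closure of $G_m$. In particular, $s_t^m$ is subspace identifiable if $G_m$ is dense in $\cS_m$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof Sketch:} Appendix~\ref{app:main} gives the complete proof. All modalities must report the same estimated shared value, while their specific values vary freely. Hence $h_m(c,s)=(\alpha(c),b_c(s))$. Computing the law of $\hat s_t^m$ given $(c_{t-1},s_{t-1}^m,c_t)=(c,s,c')$ in the two models gives
\[
(b_{c'})_\#K_m(s,c')=\hat K_m(b_c(s),\alpha(c')),
\]
where $\#$ denotes push-forward. So, for fixed $u$, all points of the connected set $\{b_c^{-1}(u):c\in\cC\}$ have the same forecasts. A point of $G_m$ shares its forecasts with no other point nearby. If the set contains such a point, it is therefore a singleton.

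\medskip
\noindent\textbf{Discussion of the Assumptions:} A2 is not needed. A3 asks for less than the original proof, which takes $h_m$ and its inverse to be smooth. Connected latent spaces are implicit there too, in passing from a zero derivative to a constant function. Part (i) uses neither connectedness nor A4, and it is the entire conclusion of the theorem as restated in the appendix of \cite{cai}.

The set $G_m$ is dense if the vectors $\boldsymbol v_{t,j}$ are linearly independent everywhere, or almost everywhere. With linear independence understood in either of these ways, Theorem~\ref{thm} gives the full conclusion of \cite[Theorem 1]{cai} from weaker hypotheses. Density differs from the printed A4 in the order of the quantifiers. A4 asks for suitable past values for each present value. Density asks for a suitable present value for each past value in a dense set.

\subsection{Subspace Identifiability under the Printed Assumption}\label{sec:cor}

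\begin{corollary}\label{cor}
\textbf{(Subspace Identification under A4)} Assume A1, A3, A4, M1 and M2. Then $c_t$ and $s_t^m$ are subspace identifiable if any one of the following holds:
\begin{itemize}[leftmargin=*]
\item B1 \underline{(Analytic Transition):} $k_m$ is real analytic.
\item B2 \underline{(Analytic Mixing):} $h_m$ is real analytic.
\item B3 \underline{(Vanishing Cross Terms):} $\partial_s\partial_{c'}\log k_m(y\mid s,c')\equiv0$, and the same holds for $\hat k_m$.
\end{itemize}
\end{corollary}

\noindent\textbf{Proof Sketch and Discussion:} The proof is in Appendix~\ref{app:cor}. Under B1 or B2, the identity theorem extends the conclusion from the nonempty open set $G_m$. Under B3, we apply the connectedness argument to the present value instead of the past one.

B3 is what the original proof uses without assuming it. That proof differentiates the log-likelihood identity in $\hat c_t$ and then in $s_{t-1}^m$. It declares the cross term of $\hat k_m$ to be zero, and it omits the cross term of $k_m$ from the chain rule. The corollary thus covers the models in which those two steps are valid. They already fail for
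\begin{equation}\label{eq:gauss}
c_t=\tfrac12c_{t-1}+\xi_t,\qquad s_t^m=\tfrac12s_{t-1}^m+\tfrac34c_t+\eta_t^m,
\end{equation}
with independent standard Gaussian noises, where the cross term is $-3/8$. Theorem~\ref{thm} applies to this model, since $V_m\equiv1/2$.

\subsection{Relationships between Linear Independence and Identifiability}\label{sec:rel}

\begin{proposition}\label{prop}
\textbf{(Failure of Identification)}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For any block dimensions, there are two models with diffeomorphic mixing functions that satisfy A1--A4 and generate the same observed series, but for which $\hat s_t^m$ is not a function of $s_t^m$.
\item Let the true model satisfy A1, and let $d_m=1$. Among estimated models satisfying A1, A3, M1 and M2, the block $s_t^m$ is subspace identifiable if and only if $G_m$ is dense. This remains true if A2 is imposed on both models.
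\end{enumerate}
\end{proposition}

\noindent\textbf{Proof Sketch and Discussion:} The proof is in Appendix~\ref{app:prop}. We move $s$, by an amount depending on $c$, inside a region where the forecast is constant. By (i), the specific half of the printed theorem is false. By (ii), our hypothesis is exact for scalar blocks. The same appendix shows that neither M2 nor the absence of an edge $c_{t-1}\to s_t^m$ can be removed from Theorem~\ref{thm}(ii).

\section{Conclusion}

Subspace identifiability in the model of Cai et al.\ follows from two descriptions of the latent blocks. The shared block is what all modalities agree on. The specific block is, locally, what determines its own forecast. These descriptions replace the Jacobian computation and show where linear independence has to hold.

\appendix

\section{Related Works}\label{app:related}

\subsection{Identifiability from Paired Views}

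A variable that can be computed from each of two views is common information in the sense of G\'acs and K\"orner \cite{gk}. Lyu et al.\ \cite[Theorem 1]{lyu} identify the shared block from the agreement of two invertible encoders, and related results appear in \cite{vk} and \cite[Theorem 2]{kong}. Cai et al.\ \cite{cai} use a Jacobian version of this argument. Step~1 below is the same idea without derivatives, and we do not claim it as new.

\subsection{Identifiability from Temporal Structure}

That matching models have conjugate transitions is the starting point of Ahuja et al.\ \cite{ahuja}; see also \cite{xi} and \cite[Proposition 2]{lach}. Step~2 is a conditional form of this fact. Lachapelle et al.\ \cite{lach} show that missing lagged edges restrict how latent variables can mix, in models without instantaneous effects. Z.~Li et al.\ \cite{idol} allow such effects under a sparsity constraint. Recently, X.~Li et al.\ \cite{roles} identified which coordinates influence the future, through a span condition on the mixed Hessian of the transition log-density. Like our hypothesis, their condition fixes the past value and varies the present one. The last three works argue through the Jacobian of the latent reparametrization.

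Describing a state by its forecast is the idea behind causal states \cite{sc}. Comparing densities at two conditioning values, as we do under B3, is standard in nonlinear ICA \cite{ivae}. What we add is the use of forecasts and connectedness to identify the specific block, together with the corrected hypothesis and the counterexamples. We know of no earlier argument for the specific block in this model other than that of \cite{cai}.

\section{Proofs}

We drop the index $m$ whenever one modality is fixed.

\subsection{Proof of Subspace Identification (Theorem~\ref{thm})}\label{app:main}

\begin{proof}
\textbf{Step 1: pairing.} Let $a_m$ be the $\cC$-component of $h_m$. In the estimated model, the vectors $\hat g_m^{-1}(x_t^m)$ have the same $\cC$-component for all $m$. By M1 this holds almost surely in the true model too. Since $z_t$ has a positive density and the $a_m$ are continuous,
\[
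a_1(c,s^1)=\dots=a_M(c,s^M)\qquad\text{for all }c,s^1,\dots,s^M .
\]
Each $s^m$ is absent from one of these expressions, so their common value is a continuous function $\alpha(c)$. Exchanging the two models shows that the $\cC$-component of $h_m^{-1}(\hat c,u)$ is a continuous function of $\hat c$ alone. This function is the inverse of $\alpha$, which proves (i).

Now fix $m$ and write $h(c,s)=(\alpha(c),b_c(s))$. Since $h$ and $\alpha$ are homeomorphisms, each $b_c$ is a homeomorphism of $\cS$. Also $h^{-1}(\alpha(c),u)=(c,b_c^{-1}(u))$, so $b_c^{-1}(u)$ is continuous in $c$.

\smallskip
\textbf{Step 2: one forecast, computed twice.} The triples $(c_{t-1},s_{t-1},c_t)$ and $(\hat c_{t-1},\hat s_{t-1},\hat c_t)$ determine each other through the homeomorphism $(c,s,c')\mapsto(\alpha(c),b_c(s),\alpha(c'))$. Compute the conditional law of $\hat s_t=b_{c_t}(s_t)$ given the first triple from the true model. By M2, we may compute it given the second triple from the estimated model. The results agree:
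\begin{equation}\label{eq:key}
(b_{c'})_\#K(s,c')=\hat K\big(b_c(s),\alpha(c')\big).
\end{equation}
This holds almost surely, hence for a dense set of $(c,s,c')$ by A1. Integrated against a bounded continuous function, both sides are continuous in $(c,s,c')$. This follows from dominated convergence and Scheff\'e's lemma, which says that probability densities converging pointwise to a probability density converge in $L^1$. So (\ref{eq:key}) holds for all $(c,s,c')$.

\smallskip
\textbf{Step 3: connectedness.} Fix $c_0\in\cC$ and $s\in G$, and choose $y,c'$ such that $V=V(y,s,c')$ is nonsingular. The set
\[
\Gamma=\{b_c^{-1}(b_{c_0}(s)):c\in\cC\}
\]
contains $s$, and it is connected as a continuous image of $\cC$. If $r\in\Gamma$, then $b_c(r)=b_{c_0}(s)$ for some $c$. The right side of (\ref{eq:key}) is then the same at $(c,r,c')$ and at $(c_0,s,c')$. Since $b_{c'}$ is invertible, $K(r,c')=K(s,c')$, so the continuous densities of these laws agree everywhere. Hence
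\[
\Phi(r)=\nabla_y\log k(y\mid r,c')
\]
is constant on $\Gamma$. But $\Phi(r)-\Phi(s)=V\cdot(r-s)+o(|r-s|)$ is nonzero for all $r\ne s$ near $s$. So $s$ is an isolated point of the connected set $\Gamma$, and $\Gamma=\{s\}$.

Thus $b_c=b_{c_0}$ on $G$ for every $c$, and by continuity also on the closure of $G$. If $G$ is dense, $\beta=b_{c_0}$ is the required homeomorphism. This proves (ii).
\end{proof}

The proof uses a single pair of consecutive times, so it also applies when the transition densities vary with $t$.

\subsection{Proof of Identification under A4 (Corollary~\ref{cor})}\label{app:cor}

\begin{proof}
By Theorem~\ref{thm}(i), it remains to show that $b_c$ does not depend on $c$. We use the identity theorem: a real analytic function on a connected open set that vanishes on a nonempty open subset vanishes identically.

Under B1, A4 gives $y,c'$ for which the analytic function $s\mapsto\det V(y,s,c')$ is not identically zero. It is then nonzero on a dense set, so $G$ is dense and Theorem~\ref{thm}(ii) applies.

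Under B2, the map $b_c-b_{c_0}$ is analytic. By Theorem~\ref{thm}(ii) it vanishes on $G$, which is open and, by A4, nonempty. So it vanishes everywhere.

Under B3, fix $c_0\in\cC$ and $r\in\cS$, and put
\[
L_s(w)=\frac{k(w\mid s,c')}{k(w\mid r,c')},\qquad
\hat L_s(u)=\frac{\hat k(u\mid b_{c_0}(s),\alpha(c'))}{\hat k(u\mid b_{c_0}(r),\alpha(c'))}.
\]
By B3 and the connectedness of $\cS$ and $\cC$, neither ratio depends on $c'$. Pushing two laws forward by a homeomorphism composes their likelihood ratio with its inverse. Hence (\ref{eq:key}) gives $L_s(b_{c'}^{-1}(u))=\hat L_s(u)$ for almost every $u$, and by continuity for every $u$.

Given $y\in\cS$, every $L_s$ is therefore constant on the connected set $\Gamma=\{b_{c'}^{-1}(b_{c_0}(y)):c'\in\cC\}$, which contains $y$. So is every map $w\mapsto\nabla_s\log L_s(w)$. The derivative of this map at $y$ is $V(y,s,c')^\top$, which is nonsingular for some $s$ by A4. As in Step~3, $\Gamma=\{y\}$. Thus $b_{c'}(y)=b_{c_0}(y)$ for all $c'$ and $y$.
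\end{proof}

The argument under B3 also covers two looser readings of \cite{cai}. If A4 only makes the rows of $V$ independent after concatenation over several past values, stack the corresponding maps $\nabla_s\log L_s$. The stacked map has an injective derivative at $y$, which suffices. If $k$ and $\hat k$ may also depend on $c_{t-1}$, hold that argument at the value that A4 supplies for $y$, and take this value as $c_0$.

\subsection{Proof of the Failure of Identification (Proposition~\ref{prop})}\label{app:prop}

\begin{proof}
Both parts use one construction. Suppose that $(c,s)\mapsto(c,b_c(s))$ is a diffeomorphism of $\cC\times\cS$, that each $b_c$ acts on the components of $s$ separately, and that
\begin{equation}\label{eq:inv}
K(b_c(s),c')=K(s,c')\qquad\text{for all }c,s,c'.
\end{equation}
Put $\hat c_t=c_t$, $\hat s_t=b_{c_t}(s_t)$ and $\hat g(c,u)=g(c,b_c^{-1}(u))$. The observations are unchanged. By (\ref{eq:inv}), $K(s_{t-1},c_t)=K(\hat s_{t-1},c_t)$, so the new chain has the form (\ref{eq:dyn}) with
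\begin{equation}\label{eq:khat}
\hat k(u'\mid u,c')=k\big(b_{c'}^{-1}(u')\mid u,c'\big)\,\big|\det Db_{c'}^{-1}(u')\big|.
\end{equation}
This estimated model satisfies A1, A3, M1 and M2, and it satisfies A2 if the true model does. It remains to find such a family $b_c$ that depends on $c$. Let $\ell(c)$ denote the first coordinate of $c$.

(i) Take $\cC=\R^{n_c}$, $\cS=\R^d$ and any diffeomorphism $g$. Let $f(v)=e^{-1/v}$ for $v>0$ and $f(v)=0$ for $v\le0$. This function is smooth and nondecreasing. With an independent standard Gaussian initial state and noises, let
\[
c_t=\tfrac12c_{t-1}+\xi_t,\qquad s_{t,j}=f(s_{t-1,j})+\ell(c_t)+\eta_{t,j}
\]
in each modality. Then A1 and A2 hold, and $V(y,s,c')=\operatorname{diag}(f'(s_j))$. This matrix is nonsingular for all $y,c'$ whenever all $s_j>0$, so A4 holds. Define
\[
b_c(s)_j=s_j-e^{\ell(c)}f(-s_j).
\]
Each component has derivative at least $1$ in $s_j$, so $(c,s)\mapsto(c,b_c(s))$ is a diffeomorphism. It fixes nonnegative $s_j$ and keeps negative $s_j$ negative. Hence $f(b_c(s)_j)=f(s_j)$, which gives (\ref{eq:inv}). By (\ref{eq:khat}), the matrix $V$ of the estimated model is $Db_{c'}^{-1}(u')\operatorname{diag}(f'(u_j))$, so that model satisfies A4 too. Yet on the event $s_{t,j}<0$, which has positive probability, $\hat s_{t,j}$ is strictly decreasing in $\ell(c_t)$ for fixed $s_t$.

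(ii) Sufficiency is Theorem~\ref{thm}. If $G$ is not dense, choose an open interval $I\subseteq\cS\setminus G$. Then $\partial_s\partial_y\log k(y\mid s,c')=0$ for all $s\in I$ and all $y,c'$. So for $r,s\in I$, the ratio $k(y\mid s,c')/k(y\mid r,c')$ is constant in $y$. It equals $1$, because both densities integrate to $1$. Take a nonzero smooth $\chi$ with compact support in $I$ and $|\chi'|<1$, and put
\[
b_c(s)=s+\chi(s)\sin\ell(c).
\]
This map has a positive derivative in $s$, fixes the complement of $I$, and maps $I$ onto itself. It therefore satisfies (\ref{eq:inv}), and it depends on $c$.
\end{proof}

\noindent\textbf{The Roles of M2 and of the Parent Sets:} Consider the stationary version of (\ref{eq:gauss}), for which $G_m=\R$. The covariance $\kappa=\operatorname{Cov}(s_t^m,c_t)$ satisfies $\kappa=\frac14\kappa+\frac34\operatorname{Var}(c_t)$, so $\kappa=\operatorname{Var}(c_t)$. The centered Gaussian vector $(s_t^m-c_t)_m$ is therefore independent of $c_t$. Hence replacing every $s_t^m$ by $\hat s_t^m=2c_t-s_t^m$ preserves the law of $z_t$. The model with the same dynamics and $\hat g_m(c,u)=g_m(c,2c-u)$ thus satisfies M1 and mixes the blocks, so M2 is needed. Moreover,
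\[
\hat s_t^m=\tfrac12\hat s_{t-1}^m+\tfrac54c_t-c_{t-1}-\eta_t^m .
\]
If $c_{t-1}$ were allowed as a parent of $s_t^m$, these dynamics and the same $\hat g_m$ would match the entire observed series while mixing the blocks.

\section{Limitation}

We do not prove the specific half of \cite[Theorem 1]{cai} from the printed A4 alone, since Proposition~\ref{prop} refutes it. For $d_m\ge2$ we show that density of $G_m$ is sufficient, and we do not claim that it is necessary. The component-wise result \cite[Corollary 1.1]{cai} rests on a different hypothesis and is not treated here.

\end{document}
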